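\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\q}{\mathbf{q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of Hardness for Combinatorial\\ Constant Log Utility Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Constant Log Utility Market Maker (CLUM) is an automated market maker whose worst-case loss does not grow with the number of outcomes. Papireddygari, Wang, Waggoner and Pennock showed that computing its prices is \#P-hard in Boolean markets, even if traders have bought only disjunctions of two events, in quantities written in binary. We give a simpler proof, whose one estimate on prices is that a harmonic mean is at most a geometric mean. The proof tolerates exponentially small error, and it covers the price of a traded disjunction as well as that of a single outcome. It extends to every concave utility on positive wealth with positive derivative, given a boundary convention when the utility is bounded below. We also obtain their randomized approximation guarantee for the cost function with a simpler algorithm. It assumes nonnegative payouts and an oracle for the largest payout, but needs neither integral shares nor the number of outcomes attaining that payout.
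\end{abstract}

\section{Introduction}

An \emph{Automated Market Maker} (AMM) quotes a price for any security on request, so a trader never has to wait for a counterparty. This matters most in combinatorial prediction markets, where $n$ binary events generate $2^n$ outcomes and two traders will rarely want opposite sides of the same bet. Such a market cannot keep a table of prices. It has to compute each quote from the list of past trades.

For the logarithmic market scoring rule (LMSR) of \citet{hanson}, this computation was shown to be \#P-hard by \citet{chen2008}. Their reduction for Boolean markets buys many shares of every clause of a 2-CNF formula. It then recovers the number of satisfying assignments, or \emph{models}, from a product of price ratios.

\textit{Constant Log Utility Market Maker (CLUM):} \citet{chen2007} introduced market makers that hold their expected utility fixed, and CLUM is the logarithmic case. Its cost function is defined only implicitly, so the LMSR calculation does not carry over. The main result of \citet{pwwp} is that CLUM pricing is nonetheless \#P-hard, and theirs is the only earlier proof we know of. They also buy many shares of every clause. They find one model with a 2-SAT solver, expand the reciprocal of its price, and bound the contribution of each non-model using an auxiliary upper bound on the cost function. A second calculation treats utilities whose derivative is a power function. They also approximate the cost function by a binary search with noisy comparisons.

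\textit{Our contributions:} Section~\ref{sec:hard} proves the hardness theorem from one observation: at current prices, the market maker's reserves are never worth more than its initial subsidy. The outcomes in which it would be very rich must therefore have small total price. This disposes of all non-models at once, in the single line~\eqref{eq:key}. There is no upper bound on the cost function, no comparison of a non-model's price with a model's, and no 2-SAT solver. Since no ratio of marginal utilities is estimated, the power-function hypothesis also disappears from the general result (Section~\ref{sec:general}). Section~\ref{sec:approx} replaces the noisy search by one sample, analyzed at two fixed points, for nonnegative payouts and given an oracle for the largest one.

Several ingredients are borrowed. Buying each clause in bulk is due to \citet{chen2008}, and reading the count from the price of one model is due to \citet{pwwp}. The inequality on reserves is well known in decentralized finance as \emph{impermanent loss}; see \citet{angeris} for the underlying convex analysis. Our contribution is to use it in the reduction, and we prove it where it is needed.

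\subsection{Background}

Let $\Omega$ be the set of $N=2^n$ outcomes of $n$ binary events. A security is a set $S\subseteq\Omega$, and each share pays \$1 if the outcome lies in $S$. An \emph{indicator security} consists of one outcome. The state $\q$ records the total payout $q_j$ owed in each outcome $j$, and $q_{\max}=\max_j q_j$. Logarithms are natural unless a base is shown.

CLUM, with the uniform prior and a rational subsidy $C_0>0$, defines its cost $C=C(\q)$ by
\begin{equation}\label{eq:inv}
U(C)=\log C_0,\qquad\text{where}\quad U(c)=\frac1N\sum_{j\in\Omega}\log(c-q_j)\quad\text{for } c>q_{\max}.
\end{equation}
There is exactly one solution, since $U$ increases continuously from $-\infty$ to $\infty$. We call $w_j=C-q_j>0$ the \emph{reserve} in outcome $j$. Equation~\eqref{eq:inv} says that the reserves have geometric mean $C_0$. The instantaneous prices are
\begin{equation}\label{eq:price}
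p_j=\frac{\partial C}{\partial q_j}=\frac{1/w_j}{\sum_{i\in\Omega}1/w_i},\qquad p(S)=\sum_{j\in S}p_j .
\end{equation}

\section{Computational Complexity}\label{sec:hard}

We first treat CLUM and then observe that the same proof applies to other utilities.

\subsection{Setting}

A pricing query consists of a list of past purchases, with quantities in binary, and a security to be priced. We need only the following special case.
\begin{itemize}
\item The events are $\A_1,\dots,\A_n$.
\item $\F=\F_1\wedge\dots\wedge\F_k$ is a \emph{monotone 2-CNF formula}: each clause is a disjunction of two distinct, unnegated events.
\item Traders have bought $Q$ shares of each clause and nothing else.
\item $M$ is the number of models of $\F$. The all-true outcome is a model, so $1\le M\le N$.
\end{itemize}
We use one fact from complexity theory: computing $M$ from $\F$ is \#P-hard under polynomial-time Turing reductions \citep{valiant}. This is the problem of counting the vertex covers of a graph.

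\subsection{Reduction}

\textbf{Input:} A monotone 2-CNF formula $\F$, and a subroutine that computes prices to within $1/(4N^2)$.\\
\textbf{Output:} The number $M$ of models of $\F$.

\begin{algorithm}[H]
\caption{Counting models with one price query}\label{alg:red}
\begin{algorithmic}[1]
\State List a purchase of $Q=4N^2\lceil C_0\rceil$ shares of each clause of $\F$.
\State Ask the subroutine for the price $\tilde p$ of the all-true outcome.
\State Return the $r\in\{1,\dots,N\}$ for which $1/r$ is closest to $\tilde p$.
\end{algorithmic}
\end{algorithm}

\textit{Explanation:} After these purchases the models carry almost all of the price, and they share it equally. The next proposition makes this precise.

\begin{proposition}\label{prop:main}
If a security $S$ contains exactly one model of $\F$, then $|p(S)-1/M|\le C_0/Q$.
\end{proposition}

\begin{proof}
Let $\eta$ be the total price of the non-models. A non-model pays at most $(k-1)Q$, while $C\ge q_{\max}=kQ$, so its reserve is at least $Q$. By \eqref{eq:price}, the inequality between harmonic and geometric means, and \eqref{eq:inv},
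\begin{equation}\label{eq:key}
Q\eta\;\le\;\sum_j p_jw_j\;=\;\frac{N}{\sum_j 1/w_j}\;\le\;\Big(\prod_j w_j\Big)^{1/N}=\;C_0 .
\end{equation}
All models have the same payout, so each has price $(1-\eta)/M$. Hence $p(S)$ lies between $(1-\eta)/M$ and $(1-\eta)/M+\eta$. Both numbers are within $\eta\le C_0/Q$ of $1/M$.
\end{proof}

\begin{theorem}\label{thm:hard}
For every subsidy $C_0$, it is \#P-hard to compute the CLUM price of
\textup{(a)} an indicator security, or \textup{(b)} a disjunction of two events.
Each statement holds even if additive error $1/(4N^2)$ is allowed, and even if all past purchases are of disjunctions of two unnegated events, in one common integer quantity written in binary.
\end{theorem}

\begin{proof}
(a) By Proposition~\ref{prop:main}, $\tilde p$ is within $1/(2N^2)$ of $1/M$. The numbers $1,\frac12,\dots,\frac1N$ are more than $1/N^2$ apart, so Algorithm~\ref{alg:red} returns $M$. It runs in polynomial time, because $Q$ has polynomially many bits and the last step is a binary search.

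(b) Add two events $\B,\B'$, and add the clauses $\A_i\vee\B$ and $\A_i\vee\B'$ for every $i$. The new formula has $M$ models in which $\B$ and $\B'$ both hold. Each of the other three settings of $\B,\B'$ forces every $\A_i$ to hold and gives one model. So there are $M+3$ models, and the complement of $\B\vee\B'$ contains exactly one of them. Run Algorithm~\ref{alg:red} on the new formula, with $N=2^{n+2}$ and with $\tilde p$ equal to one minus the quoted price of $\B\vee\B'$. As in (a), it returns $M+3$.
\end{proof}

Part (a) contains the statement established by the reduction of \citet[Section~2.2]{pwwp}. Part (b) shows that the queried security can also be kept inside the betting language. Hardness for any larger language, such as one allowing negated events, follows at once.

\subsection{General complexity result}\label{sec:general}

Let $u:(0,\infty)\to\mathbb{R}$ be concave and differentiable, with $u'>0$. The constant utility market maker for $u$ determines its cost $C>q_{\max}$, reserves $w_j=C-q_j$ and prices by
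\begin{equation}\label{eq:gen}
\frac1N\sum_j u(w_j)=u(C_0),\qquad p_j=\frac{u'(w_j)}{\sum_i u'(w_i)} .
\end{equation}
The average utility is continuous and increasing in $C$, and it is at least $u(C_0)$ at $C=q_{\max}+C_0$. So if $u$ is unbounded below, there is always a unique solution.

If $u$ is bounded below, the average may exceed $u(C_0)$ for every $C>q_{\max}$, and \eqref{eq:gen} then defines no prices. In such states we adopt the \emph{boundary convention} that $C=q_{\max}$ and that prices are uniform on the outcomes of largest payout. When $u'(0^+)=\infty$, as for $u(x)=\sqrt{x}$, this is the limit of the price formula as $C$ decreases to $q_{\max}$.

\begin{proposition}\label{prop:gen}
Theorem~\ref{thm:hard} holds for the market maker of every such $u$, with the boundary convention in states where \eqref{eq:gen} has no solution.
\end{proposition}

\begin{proof}
The proof of Proposition~\ref{prop:main} used three facts about the reserves and the probability vector $p$: reserves are nonnegative, equal payouts have equal prices, and $\sum_j p_jw_j\le C_0$. The first two clearly still hold. In a boundary state the sum in the third is $0$. Otherwise, concavity gives
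\[
u(C_0)-u(w_j)\le u'(w_j)\,(C_0-w_j)\qquad\text{for all } j .
\]
The left sides sum to zero by \eqref{eq:gen}. Summing and dividing by $\sum_i u'(w_i)$ gives $\sum_j p_jw_j\le C_0$.
\end{proof}

The hypotheses of \citet[Proposition~2.3]{pwwp} amount to $u'(x)=x^{-\gamma}$ with $\gamma>0$, so all of their utilities are covered. For $\gamma<1$ some boundary convention is needed, and they do not specify one. Proposition~\ref{prop:gen} also covers utilities such as $x+\log x$, whose derivative does not tend to zero.

The same three facts hold for LMSR with liquidity $b$, with $bn$ in place of $C_0$. There $w_j=-b\log p_j$, so $\sum_j p_jw_j$ is $b$ times the entropy of $p$. We thus recover the hardness of prices in \citet[Theorem~5]{chen2008} with a single query.

\section{Approximating $C(\q)$}\label{sec:approx}

\citet[Theorem~3.4]{pwwp} also estimate $C(\q)$ within a factor $1+2\epsilon$, with probability at least $1-\delta$. We reach the same guarantee with a different algorithm, under the following assumptions.
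\begin{itemize}
\item The payouts $q_j$ are nonnegative rationals, and each can be evaluated in polynomial time.
\item An oracle supplies $q_{\max}$. For interval securities, one sweep over the sorted endpoints of the purchases implements it.
\end{itemize}
They assume in addition that shares are integral and that the oracle counts the outcomes paying $q_{\max}$. Fix $0<\delta<1$ and a rational $0<\epsilon\le1$, and put $\lambda=1+\epsilon$. A larger $\epsilon$ can be replaced by $1$.

\begin{algorithm}[H]
\caption{Estimating $C(\q)$ from one sample}\label{alg:approx}
\begin{algorithmic}[1]
\State Let $m=\big\lceil \log^2(1+1/\epsilon)\,\log(2/\delta)\,/\,(2\log^2\lambda)\big\rceil$.
\State Draw $m$ independent uniform outcomes, with payouts $y_1,\dots,y_m$.
\State Write $\hat U(c)=\frac1m\sum_{i}\log(c-y_i)$, and let $C'$ denote the solution of $\hat U(C')=\log C_0$.
\State Find $\tilde c\in[C',(1+\epsilon/2)C']$ by bisection.
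\State Return $\hat C=\max\{\tilde c,\ \lambda q_{\max}\}$.
\end{algorithmic}
\end{algorithm}

\textit{Explanation:} The algorithm runs CLUM on the sampled outcomes. This is the sample average method used for shortfall risk measures; see \citet{prashanth}. The floor $\lambda q_{\max}$ lets the analysis stay away from the singularity of the logarithm. Bisection, Hoeffding's inequality and a form of \eqref{eq:slope} below also appear in \citet{pwwp}.

The bisection involves no randomness. The root $C'$ lies in $(\max_i y_i,\ \max_i y_i+C_0]$, and $C'\ge C_0$ because $\hat U(c)\le\log c$. After $\lceil\log_2(2/\epsilon)\rceil$ halvings, the right endpoint is therefore a valid $\tilde c$. Each halving compares $\prod_i(c-y_i)$ with $C_0^m$ in exact arithmetic. So the algorithm makes one oracle call and takes time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$.

\begin{lemma}\label{lem:hoeff}
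Fix $c>0$ with $c\ge\lambda q_{\max}$. Each of the events $\hat U(c)\ge U(c)+\log\lambda$ and $\hat U(c)\le U(c)-\log\lambda$ has probability at most $\delta/2$.
\end{lemma}

\begin{proof}
Every $c-q_j$ lies in $[c\epsilon/\lambda,\,c]$. So $\hat U(c)$ is an average of $m$ independent variables with mean $U(c)$ and values in an interval of length $R=\log(1+1/\epsilon)$. By the inequality of \citet{hoeffding}, a deviation of at least $t$ in a given direction has probability at most $\exp(-2mt^2/R^2)$. Take $t=\log\lambda$.
\end{proof}

\begin{theorem}\label{thm:approx}
Under the two assumptions above, with probability at least $1-\delta$ the output of Algorithm~\ref{alg:approx} satisfies
\[
\frac{C(\q)}{1+2\epsilon}\le\hat C\le(1+2\epsilon)\,C(\q).
\]
\end{theorem}

\begin{proof}
Since $q_j\ge0$, we have $\lambda c-q_j\ge\lambda(c-q_j)$, and so
\begin{equation}\label{eq:slope}
U(\lambda c)\ge U(c)+\log\lambda\qquad\text{for } c>q_{\max}.
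\end{equation}

For the upper bound, \eqref{eq:slope} gives $U(\lambda C)\ge\log C_0+\log\lambda$. By Lemma~\ref{lem:hoeff}, except with probability $\delta/2$ we have $\hat U(\lambda C)>\log C_0$, and hence $C'<\lambda C$. As $\lambda q_{\max}<\lambda C$ too, $\hat C\le(1+\epsilon/2)\lambda C\le(1+2\epsilon)C$.

For the lower bound it suffices to show $\hat C\ge C/\lambda$. This is immediate if $C/\lambda\le\lambda q_{\max}$. Otherwise \eqref{eq:slope} and Lemma~\ref{lem:hoeff} both apply at $c=C/\lambda$. The first gives $U(c)\le\log C_0-\log\lambda$. The second then gives $\hat U(c)<\log C_0$ except with probability $\delta/2$, and hence $\hat C\ge C'>c$.
\end{proof}

\section{Conclusion and Future directions}

Pricing CLUM in Boolean markets is hard for a reason that has little to do with the logarithm. Outcomes with equal payouts get equal prices, and the reserves are nonnegative and of bounded market value. Large purchases of the clauses of a satisfiable formula therefore make the prices nearly uniform on its models, and one quote reveals how many there are.

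\paragraph{Future directions}
The reduction needs clauses on two events, and it uses exponentially large quantities, as does that of \citet{pwwp}. It would be interesting to determine for which utilities pricing stays hard when quantities are polynomially bounded, or when traders may bet only on single events.

\end{document}
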